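# How Far a Random Cluster Effect Can Raise the Population AUC

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the population and individual AUCs in the additive random effects model with a positive location shift and IID errors having a density. When the cluster effect is independent of the cluster sizes, we determine the set of attainable pairs of AUCs, up to its upper boundary curve. Even a normal cluster effect can then raise the AUC, by any amount short of 1/8. If the error density has at most $k$ modes, the excess of the AUC over 1/2 is multiplied by at most $1+\cos(\pi/(k+1))$, and this constant is best possible for every $k$. We also give sharp bounds for informative cluster sizes in the same model, and a sharp nonlinear form of the Alon–Yuster 123 theorem.

keywords: AUC, clustered data, random effects, Simpson's paradox, multimodality, small ball inequalities

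## 1 Introduction

The AUC of a marker is the chance that it ranks a case above a control. With clustered data, the two may come from one cluster, giving the individual AUC $\theta_{11}$, or from the population at large, giving the population AUC $\theta_{12}$ [7, 9]. Michael and Tian [7, Theorem 3] show that, for constant cluster sizes and in the absence of ties,

$$\tfrac12\theta_{11}^2\le\theta_{12}\le1-\tfrac12(1-\theta_{11})^2. \tag{1}$$

Their main source of examples is a random effects model with a location shift. In those examples, a cluster effect independent of the cluster sizes pulls the population AUC toward 1/2. To push it above the individual AUC, they make the sizes informative. We ask how far (1) can be improved within this model, and in particular whether it can be improved to $\theta_{12}\le\theta_{11}$ when the sizes are uninformative.

It cannot, and we find the best bounds that do hold. With uninformative sizes, an individual AUC of 0.6875 is compatible with every population AUC in $(0.5,0.8125)$ and with none outside $(0.5,0.8125]$. The interval given by (1) is about $[0.24,0.95]$. We also find the exact dependence of the largest proportional increase on the number of modes of the error density.

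Attenuation under pooling is familiar for a common concave ROC curve [10, Chapter 6]. For unimodal errors it follows from [5], which shows that the difference of two IID unimodal variables is unimodal. For general errors the closest results are small ball inequalities for IID $\xi,\xi'$. [1] proves $P(|\xi-\xi'|\le2)<3P(|\xi-\xi'|\le1)$. [6, Theorem 5.1] implies $P(|\xi-\xi'-t|\le1)\le2P(|\xi-\xi'|\le1)$ for all $t$. [3] treats the analogous problem for nonnegative positive definite functions, and records Bogachev's observation that an off-center interval can carry more mass than the central one. The bound of [6] and the symmetry of $\xi-\xi'$ give, for uninformative sizes,

$$\theta_{12}\le\min\left(2\theta_{11}-\tfrac12,\ \tfrac12(1+\theta_{11})\right). \tag{2}$$

Our bound is strictly smaller than (2) for $1/2<\theta_{11}<3/4$, and we show that (2) is sharp for $\theta_{11}\ge3/4$. The constants $1+\cos(\pi/(k+1))$ fill in the cases between the constant 1 from [5] and the constant 2 from [6].

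Section 2 gives examples and the results, and Section 3 compares the bounds numerically. Proofs follow the references.

## 2 Main

### 2.1 Setting and Notation

Braces around a condition denote its indicator. A cluster consists of controls $X_1,\dots,X_M$ and cases $Y_1,\dots,Y_N$, where $M,N\ge1$ have finite means. Throughout we use the model of [7, Section 2.2],

$$X_i=Z+\xi_i^x,\qquad Y_j=Z+\xi_j^y+\Delta. \tag{3}$$

The shift $\Delta>0$ is constant, and by rescaling we take $\Delta=1$. The errors are IID with density $f$ and independent of $(Z,M,N)$. The cluster effect $Z$ may have any distribution. Ties have probability zero.

Let $\psi_{11}$ count the control–case pairs in one cluster for which the case is the larger. Let $\psi_{12}$ be the same count when the cases come from a second, independent cluster. Then

$$\theta_{11}=E\frac{\psi_{11}}{M_1N_1},\qquad\theta_{12}=\frac{E\psi_{12}}{E(M)E(N)}.$$

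Let $S=\xi'-\xi$ be the difference of two independent errors, and put $h(z)=P(S+z+1>0)$. Conditioning on the cluster effects and sizes gives

$$\theta_{11}=h(0),\qquad\theta_{12}=E\left(\frac{M_1N_2}{E(M)E(N)}\,h(Z_2-Z_1)\right). \tag{4}$$

When $Z\perp\!\!\!\perp(M,N)$, symmetry reduces (4) to

$$2\theta_{11}-1=P(|S|<1),\qquad2\theta_{12}-1=P(|S+Z_2-Z_1|<1). \tag{5}$$

Both probabilities are positive, since each concerns the difference of two IID variables.

A nonnegative function is *unimodal* if it is nondecreasing to the left of some point and nonincreasing to its right. We say that $f$ has *at most $k$ modes* if the line can be partitioned into consecutive intervals $B_1,\dots,B_k$ such that each $f_j(x)=f(x)\{x\in B_j\}$ is unimodal.

### 2.2 Examples

In both examples, $Z\sim\mathcal N(0,\sigma^2)$ is independent of $(M,N)$.

#### 2.2.1 A cluster effect that lowers the AUC

With standard normal errors, $\theta_{11}=\Phi(1/\sqrt2)$ and $\theta_{12}=\Phi(1/\sqrt{2+2\sigma^2})$. This is the binormal model of [7], in which the population AUC decreases with $\sigma$.

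#### 2.2.2 A cluster effect that raises the AUC

We use a weighted, smoothed version of the lattice example in [1]. Let $w=(w_1,\dots,w_n)$ be a probability vector, extended by zeros, and let $P(K=i)=w_i$. Let $V$ be independent of $K$, with a smooth unimodal density supported on $[0,1]$. For $0<\delta<1$, take

$$\xi=(1+2\delta)K+\delta V.$$

Its density is smooth and has at most $n$ modes. Since $|S|<1$ exactly when $K=K'$,

$$2\theta_{11}-1=\sum_iw_i^2. \tag{6}$$

Letting $\delta\to0$ and then $\sigma\to0$ in (5),

$$2\theta_{12}-1\to P(K=K')+\tfrac12P(|K-K'|=1)=\sum_iw_i^2+\sum_iw_iw_{i+1}. \tag{7}$$

Within a cluster, a case from one component falls just short of a control from the next. Across clusters, the cluster effects overturn about half of these comparisons and almost no others. With $w=(1/2,1/2)$, the individual AUC is 3/4 and the population AUC approaches 7/8.

### 2.3 Bounds when $Z\perp\!\!\!\perp(M,N)$

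We begin by optimizing the preceding example. For $0<\phi\le\pi/2$, put

$$c(\phi)=\frac{1-\cos\phi}{m-\cot(\phi/2)\tan(m\phi/2)},\qquad m=\lfloor2\pi/\phi\rfloor.$$

For $0<p\le1$, put

$$\Gamma(p)=\min\left(\frac{1-p}2,\ \inf_{0<\phi\le\pi/2}\big(p\cos\phi+c(\phi)\big)\right). \tag{8}$$

**Proposition 1.** *For $0<p\le1$, the maximum of $\sum_iw_iw_{i+1}$ over finite probability vectors with $\sum_iw_i^2=p$ is attained and equals $\Gamma(p)$. Moreover:*

1. *$\Gamma(p)<p$ and $\Gamma(p)\le1/4$.*
2. *$\Gamma(p)=1/4$ on $[3/8,1/2]$, and $\Gamma(p)=(1-p)/2$ on $[1/2,1]$.*
3. *$\Gamma\left(\frac3{2m}\right)=\frac{2+\cos(2\pi/m)}{2m}$ for integers $m\ge4$.*
4. *$\Gamma(p)=p-\left(\frac{8\pi^2}{27}+o(1)\right)p^3$ as $p\to0$.*

This is a lattice counterpart of the sharp one-dimensional Nash inequality of [2], whose optimizers are also truncated cosines.

No other error distribution or cluster effect does better than the example. Define

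$$U(\theta)=\theta+\tfrac12\Gamma(2\theta-1),\qquad\tfrac12<\theta\le1.$$

**Theorem 2.** *In model (3) with $Z\perp\!\!\!\perp(M,N)$,*

$$\tfrac12<\theta_{12}\le U(\theta_{11}).$$

*Conversely, for any distribution of $(M,N)$, every pair with $1/2<\theta_{11}\le1$ and $1/2<\theta_{12}<U(\theta_{11})$ occurs in such a model, with $Z$ normal and $f$ smooth and compactly supported.*

The supremum of $\theta_{12}-\theta_{11}$ is therefore 1/8, and it is approached at every $\theta_{11}\in[11/16,3/4]$. For a weak marker,

$$U(\tfrac12+\varepsilon)=\tfrac12+2\varepsilon-\left(\tfrac{32\pi^2}{27}+o(1)\right)\varepsilon^3.$$

The next result shows how many modes are needed to come close to this doubling. It places no restriction on their shapes, widths or locations.

**Theorem 3.** *In model (3) with $Z\perp\!\!\!\perp(M,N)$, suppose $f$ has at most $k$ modes. Then*

$$\theta_{12}-\tfrac12\le\left(1+\cos\frac{\pi}{k+1}\right)\left(\theta_{11}-\tfrac12\right).$$

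*For every $k\ge1$ the constant is best possible, even with $Z$ normal and $f$ smooth.*

For one, two and three modes the constants are $1$, $3/2$ and $1+1/\sqrt2$.

### 2.4 Relation to Simpson's Paradox

Now let $Z$ depend on the cluster sizes, and put

$$\tau=\frac12E\left|\frac M{EM}-\frac N{EN}\right|\in[0,1).$$

This is the total variation distance between the distributions of the cluster containing a typical control and the cluster containing a typical case.

**Corollary 4.** *In model (3), with arbitrary dependence between $Z$ and $(M,N)$,*

$$\tfrac12(1-\tau)^2<\theta_{12}\le1-(1-\tau)^2\big(1-U(\theta_{11})\big).$$

*For every $\tau\in[0,1)$ and $\theta_{11}\in(1/2,1]$, the two bounds are the infimum and supremum over models (3) with these values.*

A reversal, $\theta_{12}<1/2<\theta_{11}$, is thus possible at a given $\tau$ exactly when $\tau>0$. As another example, the pair $\theta_{11}=0.55$, $\theta_{12}=0.85$ satisfies (1), but in model (3) it requires $\tau>0.38$.

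### 2.5 Relation to the 123 Theorem

The upper bounds rest on the following inequalities for IID variables.

**Theorem 5.** *Let $\xi,\xi'$ be IID real random variables, $S=\xi'-\xi$, and $p=P(|S|\le1)$.*

1. *For $a\ge1$, $P(a<S\le a+1)\le\Gamma(p)$.*
2. *If $\xi$ has a density, then $P(|S-t|\le1)\le p+\Gamma(p)$ for all real $t$.*
3. *If $\xi$ has a density with at most $k$ modes, then $P(|S-t|\le1)\le\left(1+\cos\frac\pi{k+1}\right)p$ for all real $t$.*

Part 1 with $a=1$ gives, for any distribution,

$$P(|\xi-\xi'|\le2)\le p+2\Gamma(p).$$

Since $\Gamma(p)<p$, this strengthens the 123 theorem of [1]. Equality is attained for every $p\in(0,1]$ by $\xi=3K/2$, with the weights of $K$ taken from Proposition 1.

## 3 Numerical comparison

Table 1 evaluates the three upper bounds, using the closed forms in Proposition 1.

| $\theta_{11}$ | bound (1) | bound (2) | $U(\theta_{11})$ |
|---|---|---|---|
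| 0.5500 | 0.8988 | 0.6000 | 0.5986 |
| 0.6250 | 0.9297 | 0.7500 | 0.7292 |
| 0.6500 | 0.9388 | 0.8000 | 0.7655 |
| 0.6875 | 0.9512 | 0.8438 | 0.8125 |
| 0.7500 | 0.9688 | 0.8750 | 0.8750 |
| 0.9000 | 0.9950 | 0.9500 | 0.9500 |

Table 1: Upper bounds on the population AUC in model (3) with constant cluster sizes. The last column is sharp.

## 4 Discussion/Conclusion

A population AUC above the individual AUC does not by itself indicate informative cluster sizes, even in the additive model. Within that model it does so if the errors are unimodal, or if the population AUC exceeds $U(\theta_{11})$.

Two questions are left open:

1. the exact range when both $\theta_{11}$ and the number of modes are fixed;
2. the exact range when the error density is bounded by a given constant, which would limit how narrow the components in Section 2.2.2 can be.

## Appendix: Proofs

*Proof of Proposition 1.* Fix $0<\phi\le\pi/2$. On finitely supported sequences define the symmetric operator $L$ and its quadratic form by

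$$(Lw)_i=\tfrac12(w_{i-1}+w_{i+1})-w_i\cos\phi,\qquad Q_\phi(w)=\langle w,Lw\rangle=\sum_iw_iw_{i+1}-\cos\phi\sum_iw_i^2.$$

*Candidate maximizers.* Call an integer $m$ admissible if $\pi<m\phi\le2\pi$. The largest is $\lfloor2\pi/\phi\rfloor$. For admissible $m$, let

$$g_i=1-\frac{\cos((i-m/2)\phi)}{\cos(m\phi/2)},\qquad0\le i\le m,$$

and let $g_i=0$ otherwise. Then $g_0=g_m=0$. For $0<i<m$ we have $g_i>0$ and $(Lg)_i=1-\cos\phi$. Summing the cosines gives

$$D_m:=\sum_ig_i=m-\cot(\phi/2)\tan(m\phi/2).$$

So $w^{m,\phi}=g/D_m$ is a probability vector with $Q_\phi(w^{m,\phi})=(1-\cos\phi)/D_m$. If $m-1$ and $m$ are admissible, the subtraction formula for the tangent gives

$$D_m-D_{m-1}=-\tan(m\phi/2)\tan((m-1)\phi/2)\le0, \tag{9}$$

with equality when $m\phi=2\pi$.

*Upper bound.* We claim that every finite probability vector satisfies

$$Q_\phi(w)\le c(\phi). \tag{10}$$

Take a maximizer $w$ among probability vectors of a given length, with value $q$. Since $c(\phi)>0$, we may assume $q>0$. Deleting zero entries cannot decrease $Q_\phi$, so we may assume that $w$ is positive exactly on $1,\dots,m-1$. Here $m\ge3$, because $q>0$. The Lagrange condition gives $(Lw)_i=q$ on these coordinates.

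The restriction of $L$ to these coordinates has eigenvectors $(\sin(li\pi/m))_i$ with eigenvalues $\cos(l\pi/m)-\cos\phi$, for $l=1,\dots,m-1$. The largest eigenvalue is positive because $q>0$, so $m\phi>\pi$. The eigenvector with $l=2$ sums to zero and is therefore a feasible direction at $w$. Its eigenvalue must be nonpositive, so $m\phi\le2\pi$. Thus $m$ is admissible, and

$$qD_m=\langle g,Lw\rangle=\langle Lg,w\rangle=1-\cos\phi.$$

With (9), this proves (10). Also $2\sum_iw_iw_{i+1}\le1-\sum_iw_i^2$. Hence $\sum_iw_iw_{i+1}\le\Gamma(\sum_iw_i^2)$.

*Attainment.* For $p\ge1/2$, a vector with two entries attains $(1-p)/2$. For smaller $p$, call $w$ optimal if equality holds in (10) for some $\phi$. An optimal vector attains $\Gamma(\sum_iw_i^2)$.

Let $m\ge4$. The vectors $w^{m,\phi}$ with $2\pi/(m+1)\le\phi\le2\pi/m$ form a continuous arc of optimal vectors, where the left endpoint uses the equality case of (9). At $\phi=2\pi/m$, both $w^{m-1,\phi}$ and $w^{m,\phi}$ have $Q_\phi=c(\phi)$. Their cross term $\langle w^{m-1,\phi},Lw^{m,\phi}\rangle$ also equals $c(\phi)$, so the segment between them consists of optimal vectors.

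These segments and arcs join into a continuous curve. It starts at $w^{3,\pi/2}=(1/2,1/2)$ and passes through each of the vectors

$$w_i^{m,2\pi/m}=\frac{1-\cos(2\pi i/m)}m,\qquad0<i<m,$$

whose sums of squares are $3/(2m)\to0$. The intermediate value theorem gives attainment for all $p\in(0,1/2]$.

*The numbered claims.* At a maximizer, $p-\Gamma(p)=\frac12\sum_{i\in\mathbb Z}(w_i-w_{i+1})^2>0$. Also $\Gamma\le c(\pi/2)=1/4$, with equality along the first segment, which covers $[3/8,1/2]$. This gives claims 1 and 2. Claim 3 follows from $c(2\pi/m)=(1-\cos(2\pi/m))/m$, and it gives claim 4 along the sequence $p=3/(2m)$. By (8), $p-\Gamma(p)$ is nondecreasing, so claim 4 holds for all $p\to0$. □

*Proof of Theorem 5, part 1.* Symmetry of $S$ gives the bound $(1-p)/2$. For the other bounds in (8) we use the weight-shifting argument of [8]. Fix $\phi$ and real numbers $x_1,\dots,x_n$, and consider

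$$Q(w)=\sum_{i,j}w_iw_j\big(\{a<x_j-x_i\le a+1\}-\cos\phi\,\{|x_j-x_i|\le1\}\big)$$

on probability vectors. Choose a maximizer with the smallest support.

Suppose distinct indices $i,j$ in its support have $|x_i-x_j|\le1$. Since $a\ge1$, the four coefficients indexed by $i$ and $j$ all equal $-\cos\phi$. Then $Q$ is affine as mass moves between $i$ and $j$. One of the two weights can therefore be made zero without decreasing $Q$, a contradiction.

The support points are thus more than 1 apart. Draw an arrow from $i$ to $j$ when $a<x_j-x_i\le a+1$. Each support point has at most one incoming and one outgoing arrow, and arrows point to the right. So they form disjoint paths. Listing the paths one after another and applying (10) gives $\max Q\le c(\phi)$.

Now take the $x_i$ to be an IID sample of $\xi$ and $w_i=1/n$. Taking expectations and letting $n\to\infty$ gives $P(a<S\le a+1)-p\cos\phi\le c(\phi)$. □

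From here on $\xi$ has density $f$, so endpoints of intervals do not matter. For integrable $g\ge0$ and an interval $J$, write

$$g[J]=\iint\{y-x\in J\}g(x)g(y)\,dx\,dy,\qquad Hg(x)=\max_{x-1\le s\le x}\int_s^{s+1}g.$$

Since $Hf(x)\le\int_{x-1}^{x+1}f$, we have $\int f\,Hf\le p$. The next lemma is a form of the Schur test.

**Lemma 6.** *For real $a$ and bounded measurable $u,v\ge0$,*

$$\iint\{a<y-x<a+1\}\sqrt{u(x)v(y)}\,f(x)f(y)\,dx\,dy\le\frac12\int(u+v)f\,Hf.$$

*Proof of Lemma 6.* Put $b(x)=\int_{x+a}^{x+a+1}f$ and $\tilde b(y)=\int_{y-a-1}^{y-a}f$. On the strip $a<y-x<a+1$, both are positive almost everywhere for the measure $f(x)f(y)\,dx\,dy$. On the strip we also have $\tilde b(y)\le Hf(x)$ and $b(x)\le Hf(y)$. Hence

$$2\sqrt{u(x)v(y)}\le u(x)\frac{\tilde b(y)}{b(x)}+v(y)\frac{b(x)}{\tilde b(y)}\le\frac{u(x)Hf(x)}{b(x)}+\frac{v(y)Hf(y)}{\tilde b(y)}.$$

Integrate over the strip, starting with $y$ in the first term and with $x$ in the second. The denominators cancel. □

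*Proof of Theorem 5, part 2.* By symmetry, assume $t\ge0$. If $t\le1$, then $[t-1,t+1]\subset[-1,1]\cup(1,2]$, and part 1 applies. If $t>1$, Lemma 6 with $u=v=1$ gives $P(t-1<S<t)\le p$, and part 1 gives $P(t<S<t+1)\le\Gamma(p)$. □

For part 3 we use the fact from [5] that, for unimodal $g$, the function $s\mapsto\int g(x)g(x+s)\,dx$ is even and nonincreasing in $|s|$. To see this, write $g$ as the integral of the indicators of its upper level sets. These sets are nested intervals, and the overlap of two nested intervals can only shrink as one is moved away. In particular,

$$g[(t-1,t+1)]\le g[(-1,1)]\ \text{ for all }t,\qquad g[(a,a+1)]\le g[(1,2)]\ \text{ for }a\ge1. \tag{11}$$

The following lemma controls distant pairs that belong to the same mode.

**Lemma 7.** *Let $g\ge0$ be integrable and unimodal. Put $\rho=\int g\,Hg$ and $d=g[(-1,1)]-\rho$. For $a\ge1$ and $0<\epsilon\le1/2$,*

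$$\epsilon\,g[(a,a+1)]\le\tfrac12\epsilon^2\rho+\tfrac34d.$$

*Proof of Lemma 7.* By (11), it is enough to treat $a=1$. Let $x_0$ be a mode of $g$ and let $W(s)=\int_s^{s+1}g$. Almost everywhere, $W'(s)=g(s+1)-g(s)$. This is nonnegative for $s<x_0-1$, nonincreasing on $(x_0-1,x_0)$, and nonpositive for $s>x_0$. So $W$ is unimodal, with a maximum in $[x_0-1,x_0]$.

Translate so that this maximum is at 0. Then $g$ is nondecreasing on $(-\infty,0)$ and nonincreasing on $(1,\infty)$. Put

$$\alpha=W(-1),\quad\mu=W(0),\quad\beta=W(1),\quad d_L=\int_{-\infty}^0g(x)W(x)\,dx,\quad d_R=\int_1^\infty g(y)W(y-1)\,dy.$$

Reflecting about 1/2 if necessary, assume $\alpha\le\beta$.

The function $Hg(x)$ equals $W(x)$ for $x<0$, $\mu$ for $0\le x\le1$, and $W(x-1)$ for $x>1$. Thus $\rho=\mu^2+d_L+d_R$. For a pair $x<y<x+1$, exactly one of the following holds: both points lie in $[0,1]$, or $x<0$, or $y>1$. Thus $g[(-1,1)]=\mu^2+2d_L+2d_R$. Restricting the integrals $d_L$ and $d_R$ to $[-1,0]$ and $[1,2]$, we obtain

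$$\rho=\mu^2+d,\qquad d=d_L+d_R\ge\alpha^2+\beta^2. \tag{12}$$

Now consider pairs with $1<y-x<2$. Those with $y>2$ have mass

$$\int_1^\infty g(y+1)W(y-1)\,dy=d_R+\int_1^\infty W'(y)W(y-1)\,dy\le d_R+\int_1^\infty W'W=d_R-\tfrac12\beta^2,$$

because $W'(y)\le0$ and $W(y-1)\ge W(y)$ there. Likewise, those with $x<-1$ have mass at most $d_L-\alpha^2/2$.

The remaining pairs lie in $[-1,2]$. Those with neither point in $[0,1]$ have mass at most $\alpha\beta$. If one point is $z\in[0,1]$, the other lies in $[-1,z-1]\cup[z+1,2]$. By monotonicity of $g$, this set has mass at most $z\alpha+(1-z)\beta\le\beta$. Adding the contributions,

$$g[(1,2)]\le d+\mu\beta-\tfrac12(\beta-\alpha)^2.$$

Multiply by $\epsilon$ and use $\epsilon\mu\beta\le\frac12\epsilon^2\mu^2+\frac12\beta^2$, with $\mu^2=\rho-d$. It remains to show that

$$\tfrac12\beta^2-\tfrac\epsilon2(\beta-\alpha)^2\le\left(\tfrac34-\epsilon+\tfrac12\epsilon^2\right)d.$$

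The coefficient of $d$ exceeds $\frac12-\frac\epsilon4$ by $\frac14(1-\epsilon)(1-2\epsilon)\ge0$. The claim now follows from (12) and the identity

$$\left(\tfrac12-\tfrac\epsilon4\right)(\alpha^2+\beta^2)-\tfrac12\beta^2+\tfrac\epsilon2(\beta-\alpha)^2=\left(\tfrac12-\tfrac{3\epsilon}4\right)\alpha^2+\tfrac\epsilon4(\beta-2\alpha)^2\ge0.\qquad\square$$

*Proof of Theorem 5, part 3.* The case $k=1$ is (11). Let $k\ge2$ and, by symmetry, $t\ge0$. Put

$$\kappa=\cos\frac\pi{k+1}\ge\frac12,\qquad\gamma=\frac{1+\kappa}2\ge\frac34,\qquad s_j=\sin\frac{j\pi}{k+1}.$$

The sequence $s_j$ is the extremal sequence in the discrete Wirtinger inequality [4]. It satisfies $s_{j-1}+s_{j+1}=2\kappa s_j$, and $s_{j+1}/s_j$ decreases for $1\le j\le k$. Consequently,

$$\frac{s_{i+1}}{s_i}\cdot\frac{s_{j-1}}{s_j}\ge1,\qquad1\le i<j\le k. \tag{13}$$

*The case $t\le1$.* Split the pairs $(x,y)$ with $|y-x-t|<1$ according to the intervals $B_i\ni x$ and $B_j\ni y$. For $i=j$, use (11). For $i\ne j$, either $|y-x|<1$, or else $1\le y-x<2$ and $i<j$. Therefore

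$$P(|S-t|<1)\le p+\sum_{i<j}\iint\{1<y-x<2\}f_i(x)f_j(y)\,dx\,dy.$$

Apply Lemma 6 with $u=s_{j+1}/s_j$ and $v=s_{j-1}/s_j$ on $B_j$. By (13) and $u+v=2\kappa$, the sum is at most $\kappa p$.

*The case $t>1$.* The interval $(t-1,t+1)$ splits into two unit intervals, so it suffices to prove

$$P(a<S<a+1)\le\gamma p,\qquad a>0. \tag{14}$$

We use different weights. Put $u_j=\sqrt{s_{j+1}/s_j}$ for $j<k$ and $v_j=\sqrt{s_{j-1}/s_j}$ for $j>1$. Then $u_1=v_k=\lambda$, where $\lambda=\sqrt{2\kappa}\ge1$. Complete the definition by $v_1=u_k=\lambda/(1+\lambda)^2$. By (13), $u_iv_j\ge1$ for $i<j$.

With $\epsilon_j=1-\sqrt{u_jv_j}$, we claim

$$0<\epsilon_j\le\tfrac12,\qquad u_j+v_j+\epsilon_j^2\le2\gamma. \tag{15}$$

The second inequality is equivalent to $(\sqrt{u_j}-\sqrt{v_j})^2+u_jv_j\le\kappa$. For $j=1$ or $k$, the left side equals $\lambda^2/(1+\lambda)\le\lambda^2/2=\kappa$, and $\epsilon_j=1/(1+\lambda)\le1/2$. For $1<j<k$, concavity of the sine gives $s_{j\pm1}\ge s_j/2$. Then $u_j,v_j\ge1/\sqrt2$, so $(\sqrt{u_j}+\sqrt{v_j})^2\ge2$ and

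$$(\sqrt{u_j}-\sqrt{v_j})^2+u_jv_j\le\tfrac12(u_j-v_j)^2+u_jv_j=\tfrac12(u_j^2+v_j^2)=\kappa.$$

Also $1/2\le u_jv_j\le\kappa<1$. This proves (15).

Suppose first that $a\ge1$. Let $\rho_j,d_j$ be the quantities of Lemma 7 for $f_j$, and let

$$e_j=\iint\{|y-x|<1\}f_j(x)(f-f_j)(y)\,dx\,dy.$$

Then $p=\sum_j(\rho_j+d_j+e_j)$. Since $Hf(x)\le Hf_j(x)+\int_{x-1}^{x+1}(f-f_j)$, we also have $\int f_j\,Hf\le\rho_j+e_j$.

Take $u=u_j$ and $v=v_j$ on $B_j$. For $x<y$, the weight $\sqrt{u(x)v(y)}$ is at least 1 if the points lie in different intervals, and equals $1-\epsilon_j$ if both lie in $B_j$. Lemma 6, Lemma 7 and (15) give, in turn,

$$\begin{aligned}P(a<S<a+1)&\le\sum_j\left(\frac{u_j+v_j}2(\rho_j+e_j)+\epsilon_jf_j[(a,a+1)]\right)\\&\le\sum_j\left(\frac{u_j+v_j+\epsilon_j^2}2(\rho_j+e_j)+\frac34d_j\right)\le\gamma p.\end{aligned}$$

Finally, let $0<a<1$. The density of $\xi/a$ also has at most $k$ modes. Applying the case just proved to it, with $1/a$ in place of $a$, gives $P(1<S<1+a)\le\gamma P(|S|<a)$. Adding $P(a<S<1)=\frac12P(a<|S|<1)$ proves (14). □

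*Proof of Theorem 2.* The lower bound was noted after (5). For the upper bound, condition on $Z_2-Z_1$ in (5) and apply Theorem 5, part 2.

For the converse, use Section 2.2.2 with a maximizer from Proposition 1 at $p=2\theta_{11}-1$. By (6), the individual AUC has the required value for all $\delta$ and $\sigma$. By (7), some choice of $\delta$ and $\sigma$ gives a population AUC above the target. With this $\delta$ fixed, the population AUC is continuous in $\sigma$ and tends to 1/2 as $\sigma\to\infty$. It therefore takes the target value. □

*Proof of Theorem 3.* Condition on $Z_2-Z_1$ in (5) and apply Theorem 5, part 3. For sharpness, use Section 2.2.2 with $w_i\propto\sin(i\pi/(k+1))$, $1\le i\le k$. Then $\sum_iw_iw_{i+1}=\cos(\pi/(k+1))\sum_iw_i^2$, so the ratio of (7) to (6) is the stated constant. □

*Proof of Corollary 4.* Let $\omega=\min(M/EM,N/EN)$, so that $E\omega=1-\tau$. Let $\tilde Z$ have the distribution of $Z$ reweighted by $\omega/(1-\tau)$. For independent copies $\tilde Z_1,\tilde Z_2$, Theorem 2 shows that $\tilde\theta=Eh(\tilde Z_2-\tilde Z_1)$ lies in $(1/2,U(\theta_{11})]$. The weight in (4) has mean 1 and is at least $\omega_1\omega_2$. Since $0\le h\le1$,

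$$\theta_{12}\ge(1-\tau)^2\tilde\theta,\qquad1-\theta_{12}\ge(1-\tau)^2(1-\tilde\theta).$$

These give the two bounds.

For sharpness, start from a model in Theorem 2 with the given $\theta_{11}$, cluster effect $Z^0$, and population AUC $\theta^0$. For a large integer $\ell$, put $\eta=\tau/((1-\tau)\ell)$. Independently of $Z^0$, let $(M,N)$ equal $(\ell+1,1)$, $(1,\ell+1)$ or $(1,1)$ with probabilities $\eta$, $\eta$ and $1-2\eta$. These sizes have the required value of $\tau$. In the three cases set $Z=Z^0-b$, $Z^0+b$ and $Z^0$, respectively.

As $\ell\to\infty$, the shares of the controls in the three types tend to $(\tau,0,1-\tau)$, and the shares of the cases to $(0,\tau,1-\tau)$. Then letting $b\to+\infty$ in (4) gives $1-(1-\tau)^2(1-\theta^0)$, while $b\to-\infty$ gives $(1-\tau)^2\theta^0$. By Theorem 2, $\theta^0$ can be taken arbitrarily close to $U(\theta_{11})$ or to 1/2. □
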